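# Near-optimal quantum query bounds for a Chebyshev k-medoids iteration on large datasets

Claude

*Autonomous unpublished manuscript*

An iteration of k-medoids assigns N points in M dimensions to k centres and then moves each centre to the medoid of its cluster. Li et al. [Phys. Rev. A **107**, 022421 (2023)] gave a quantum algorithm for this task and remarked that it extends to the Chebyshev distance. We determine how far that extension can be improved, counting queries to the entries of the data matrix and assuming $M\ge 40\log N$. For entries in $[-1,1]$, additive error $\epsilon\le1/200$, clusters of at least $N/(4k)$ points and $N/k\ge M\epsilon^{-3}+\epsilon^{-4}$, the complexity is $\sqrt{kN}\min\{M,\sqrt M(k^{1/4}+\epsilon^{-1/2})\}$, up to polylogarithmic factors and a factor $k^{o(1)}$. For an exact iteration with $k\le N/2$ and $kM\le N^{3/2}$, it is $\widetilde\Theta(\min\{NM,N^{5/4}\sqrt M\})$. In high dimension both bounds are polynomially smaller than the cost of nesting the usual quantum subroutines.

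## I. INTRODUCTION

The k-medoids method represents each cluster by one of its own points, so it can be used with any distance. Its quantum versions [1–3] consist of three nested loops. The inner loop evaluates a distance, the middle loop sums or averages distances, and the outer loop searches for the best point. Each loop can be made optimal on its own. The combination need not be optimal, because all $N^2$ distances are determined by only $NM$ numbers.

Li et al. [1] access these numbers one coordinate at a time. They analyze the Manhattan distance and note that their algorithm also applies to the Chebyshev distance
$$d(\mathbf x,\mathbf y)=\max_l|x_l-y_l|.$$
A single Chebyshev distance costs $\Theta(\sqrt M)$ quantum queries [4]. We show that the distances needed in an iteration can share much of this cost, and we prove limits on the sharing.

**Result.** The data matrix is $X\in[-1,1]^{N\times M}$. An *$\epsilon$-iteration* returns, for each cluster, a member whose average distance to the cluster is within $\epsilon$ of the minimum. It is *exact* if $\epsilon=0$. We count queries to $X$ and require success probability $2/3$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $N$, $M$ and, in Theorem 1, $1/\epsilon$.

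**Theorem 1.** Let $0<\epsilon\le 1/200$, and suppose that every cluster is promised to have at least $N/(4k)$ points. Put
$$T=\min\{M,\ \sqrt M\,(k^{1/4}+\epsilon^{-1/2})\}.$$

(a) An $\epsilon$-iteration can be performed with $\widetilde O(\sqrt{kN}\,T+kM/\epsilon^2)$ queries.

(b) If $M\ge40\log N$ and $N\ge k/\epsilon$, it requires $\Omega(\sqrt{kN}\,T/k^{o(1)})$ queries.

The first term in (a) dominates when $N/k\ge M\epsilon^{-3}+\epsilon^{-4}$.

**Theorem 2.** (a) For arbitrary cluster sizes, an exact iteration and all $N$ cluster labels can be computed with $\widetilde O(\min\{NM,\ N^{5/4}\sqrt M+\sqrt{kN}\,M\})$ queries.

(b) If $k\le N/2$ and $M\ge 40\log N$, an $\epsilon$-iteration with $0\le\epsilon<1/(4N)$ requires $\widetilde\Omega(\min\{NM,\ N^{5/4}\sqrt M\})$ queries.

The two bounds match when $kM\le N^{3/2}$.

Thus, for $40\log N\le M\le\sqrt N$, an exact quantum medoid algorithm can do essentially no better than reading the whole matrix. For $M=N$, where nesting gives no speedup, the complexity is $\widetilde\Theta(N^{7/4})$. The lower bounds also bound running time. The upper bounds concern queries only.

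TABLE I. Queries for one Chebyshev iteration, without logarithmic factors.

| algorithm | setting | queries |
|---|---|---|
| Ref. [1]$^a$ | error $\epsilon$, balanced clusters | $k^{5/2}M\sqrt N/\epsilon$ |
| Ref. [3]$^b$ | error $\epsilon$, $k=1$ | $\sqrt{NM}/\epsilon$ |
| Theorem 1 | error $\epsilon$, $k=1$, $1/\epsilon\le M\le N\epsilon^3$ | $\sqrt{NM/\epsilon}$ |
| Ref. [2]$^b$ | exact, $k=1$ | $N^{3/2}\sqrt M$ |
| Theorem 2 | exact, $k=1$, $\sqrt N\le M\le N^{3/2}$ | $N^{5/4}\sqrt M$ |

$^a$We removed the factor $M$ that comes from the range of Manhattan distances. $^b$With the distance oracle implemented by maximum finding [4].

**Related work.** Quantum lower bounds are known for approximating the Euclidean k-median and k-means optimum [5] and for the k-means centre update [6]. We know of no earlier bounds for Chebyshev medoids beyond those obtained by nesting.

The closest work concerns Boolean circuits with shared inputs. Childs, Kimmel and Kothari [7] evaluate a DNF with $k$ terms on $M$ variables in $O(\sqrt M k^{1/4})$ queries. Bun, Kothari and Thaler [8] evaluate any function $f$ of known AND gates in $\widetilde O(\sqrt{MQ(f)})$ queries, where $Q$ denotes quantum query complexity. Our Lemma 3 is a real-valued counterpart of these results, and its exponents are theirs. In Theorem 2, by contrast, both arguments of each distance are unknown. For DNFs with $O(n)$ terms on $n$ variables, Ref. [7] proves a lower bound of $\Omega(n^{0.555})$. Section IV C gives $n^{3/4-o(1)}$ as a by-product.

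Several of our tools have precedents. Pruning with distances to pivots is classical [9], and we analyze it by a sampling argument of Clarkson's type [10]. Appendix B damps Fourier components of the algorithm's state, as in Refs. [11, 12]. Its damping factors are a fractional version of the expander closure of proof complexity [13]. Appendix C uses the polynomial method [14], a dual polynomial supported on squares as in Ref. [15], and Fourier decay of random linear forms in the spirit of Ref. [16].

Section II fixes the model and recalls the tools. Section III presents the algorithms, Sec. IV proves the lower bounds, and Sec. V concludes.

## II. REVIEW OF THE MODEL AND THE QUANTUM TOOLS

### A. The k-medoids iteration

The rows of $X$ are $\mathbf x_1,\dots,\mathbf x_N$, and its entries are multiples of a known number $\delta>0$. As in Ref. [1], a query is one use of
$$\mathbf O_X:|i\rangle|l\rangle|0\rangle\to|i\rangle|l\rangle|x_{il}\rangle$$
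or its inverse. The indexes of the $k$ current centres are given. Each point takes the label of its nearest centre, with ties going to the smallest label. This defines the clusters $\mathcal C_1,\dots,\mathcal C_k$. The average distance of $i\in\mathcal C_j$ is $|\mathcal C_j|^{-1}\sum_{s\in\mathcal C_j}d(\mathbf x_i,\mathbf x_s)$. An empty cluster needs no output. Logarithms are binary.

### B. Quantum tools

We use the following results.

**(F1)** Among $n$ items, a maximum can be found with $O(\sqrt n)$ evaluations [4]. If at most $r$ items are marked, all of them can be found with $\widetilde O(\sqrt{nr})$ evaluations [17].

**(F2)** The mean $p$ of a $[0,1]$-valued variable can be estimated to within $O(\sqrt p/t+1/t^2)$ with $O(t)$ evaluations [17].

**(F3)** With $\widetilde O(p^{-1/2})$ calls, any procedure with success probability at least $p$ can be made to succeed with high probability. The output distribution conditioned on success is unchanged [18].

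**(F4)** Suppose that a procedure with $\widetilde O(t)$ queries returns the value of item $i$ if $t\ge t_i$ and reports "unfinished" otherwise. The numbers $t_i\ge1$ are unknown, but a bound $V\ge\sum_i t_i^2$ is known. Then searching the items takes $\widetilde O(\sqrt V)$ queries [19].

**(F5)** For possibly partial Boolean functions composed on disjoint inputs, $Q(f\circ g)=\Theta(Q(f)Q(g))$ [20]. On $n$ bits, OR has complexity $\Theta(\sqrt n)$ and parity has complexity $\Theta(n)$ [14]. Distinguishing the Hamming weights $n/2-1$ and $n/2+1$ has complexity $\Theta(n)$ [21].

We also use *random halving*. Starting from a set $J_0$, form $J_{h+1}$ by keeping each element of $J_h$ with probability $1/2$. With high probability the sequence becomes empty after logarithmically many steps. Moreover, for any fixed total order, only logarithmically many elements of $J_h$ beat every element of $J_{h+1}$, since their number has a geometric tail. Going through the sequence backwards therefore finds a minimum with polylogarithmically many searches. Hence (F4) also applies to minimum finding.

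Repetition reduces the error of each subroutine to any inverse polynomial at logarithmic cost. We accordingly treat subroutines as error-free when they are called in superposition.

## III. QUANTUM CHEBYSHEV k-MEDOIDS ALGORITHMS

We describe the algorithms in Sec. III A and count their queries in Sec. III B.

### A. Algorithms

A point is *known* if all its coordinates have been read. In Lemmas 1–3, $\mathbf y$ is a fixed unknown point, and we count queries to $\mathbf y$.

Extend every point to $2M$ coordinates by setting $a_{M+l}=-a_l$. Define
$$v_l=-y_l+\frac{l\delta}{4M},\qquad D(\mathbf a)=\max_{l\in[2M]}(a_l+v_l).\tag{1}$$
The perturbation makes the maximizer unique. Rounding $D(\mathbf a)$ down to a multiple of $\delta$ gives $d(\mathbf a,\mathbf y)$.

The *sketch* of $\mathbf y$ with respect to known *pivots* $\mathbf a^1,\dots,\mathbf a^K$ consists of the values $D(\mathbf a^r)$, their maximizers $l_r$, and the numbers $v_{l_r}$. It gives an upper bound on every coordinate:
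$$v_l\le\bar v_l:=\min_r\big(D(\mathbf a^r)-a^r_l\big).\tag{2}$$
Let $U(\mathbf a,\mathbf y)$ be the number of $l$ with $a_l+\bar v_l>D(\mathbf a)$.

**Lemma 1.** (Sketching). For $K\le M$, the sketch can be computed with $\widetilde O(\sqrt{KM})$ queries.

**Lemma 2.** (Distance from a sketch). (a) If $\mathbf a,\mathbf a^1,\dots,\mathbf a^K$ are independent and identically distributed, then $\mathbb E\,U(\mathbf a,\mathbf y)\le 2M/(K+1)$.

(b) Given the sketch, a known point $\mathbf a$ and an integer $u\ge1$, one can decide whether $U(\mathbf a,\mathbf y)\le u$ with $\widetilde O(\sqrt u)$ queries. If so, one also obtains $d(\mathbf a,\mathbf y)$. By doubling $u$, the distance costs $\widetilde O(\sqrt{U(\mathbf a,\mathbf y)+1})$ queries.

**Lemma 3.** (Label and average distance). (a) The nearest of $k$ known centres to $\mathbf y$ can be found with $\widetilde O(\min\{M,\sqrt Mk^{1/4}\})$ queries.

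(b) The average distance from $\mathbf y$ to a known list of points can be estimated to within $\epsilon$ with $\widetilde O(\min\{M,\sqrt{M/\epsilon}\})$ queries.

**Lemma 4.** (Searching all clusters). Suppose that a test, on index $i$, computes the label of $i$ and accepts with probability $p_i$. With $\widetilde O(\sqrt{kN})$ tests one can output indexes with $p_i>0$, including one from every cluster that contains an index with $p_i\ge1/2$.

*Proof.* See Appendix A for all four lemmas. ∎

**Algorithm 1. An $\epsilon$-iteration.**

**Step 1. Sampling.** Read the centres and $O(k\epsilon^{-2}\log N)$ independent uniform rows, and label these rows. Let $F(i)$ be the average distance from $\mathbf x_i$ to the sampled rows of its own cluster.

**Step 2. Cluster assignment and test.** Given thresholds $\tau_1,\dots,\tau_k$, test an index $i$ as follows.

(2.1) Compute its label $j$ by Lemma 3(a).

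(2.2) Estimate $F(i)$ to within $\epsilon/8$ by Lemma 3(b). Accept if the estimate is at most $\tau_j+\epsilon/8$.

**Step 3. Centre update.** For each cluster keep an interval, initially $[0,2]$, and an index, initially any sampled member. Repeat the following until the intervals have length at most $\epsilon/4$, and then output the kept indexes.

(3.1) Apply Lemma 4 with each $\tau_j$ at the midpoint of its interval.

(3.2) If cluster $j$ receives an index, keep that index and the lower half of the interval. Otherwise keep the old index and the upper half.

**Algorithm 2. An exact iteration.**

**Step 1. Cluster assignment.** Read the centres and label every point by Lemma 3(a).

**Step 2. Centre update.** For each cluster $\mathcal C$ of size $n\ge1$, put $K=\lceil\sqrt n\rceil$. If $M<K$, read the whole cluster and compute its medoid. Otherwise proceed as follows.

(2.1) Read $K$ pivots drawn independently and uniformly from $\mathcal C$.

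(2.2) Compute and store the sketch of every point of $\mathcal C$.

(2.3) Minimize the sum of distances over $i\in\mathcal C$ by (F4), breaking ties by index. To evaluate item $i$, read $\mathbf x_i$ and obtain its $n$ distances from Lemma 2(b).

### B. Complexity analysis

*Proof of Theorem 1(a).* By the size promise, every cluster receives $\Omega(\epsilon^{-2}\log N)$ samples with high probability. For a suitable constant in Step 1, Hoeffding's inequality then places every $F(i)$ within $\epsilon/8$ of the true average distance.

The test accepts if $F(i)\le\tau_j$ and rejects if $F(i)>\tau_j+\epsilon/4$. Step 3 therefore maintains two facts for a cluster with interval $[\alpha,\alpha']$: the minimum of $F$ on the cluster is at least $\alpha$, and the kept index has $F\le\alpha'+\epsilon/4$. The output is within $\epsilon/2$ of the minimum of $F$, and so within $3\epsilon/4$ of the true minimum.

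Step 1 uses $\widetilde O(kM/\epsilon^2)$ queries. Step 3 uses $\widetilde O(\sqrt{kN})$ tests, each of cost $\widetilde O(T)$. ∎

Running stage (2.1) on the uniform superposition also prepares the state of all points and their labels that is returned in Ref. [1].

*Proof of Theorem 2(a).* The bound $NM$ is trivial. Step 1 of Algorithm 2 costs $\widetilde O(kM+N\sqrt Mk^{1/4})$, which is within the other bound because $k\le N$.

Consider a cluster of size $n$. If $M<K$, reading it costs $nM=O(n^{5/4}\sqrt M)$. Otherwise stages (2.1) and (2.2) cost $\widetilde O(KM+n\sqrt{KM})$. In stage (2.3), item $i$ has cost
$$t_i=\widetilde O\Big(M+\sum_{s\in\mathcal C}\sqrt{U(\mathbf x_i,\mathbf x_s)+1}\Big).$$
The Cauchy–Schwarz inequality and Lemma 2(a), applied for each fixed $s$, give
$$\mathbb E\sum_{i\in\mathcal C}t_i^2=\widetilde O\big(nM^2+n^3M/K\big).\tag{3}$$
With probability at least $9/10$, the sum is at most ten times this bound. We use that value as $V$ in (F4), and we repeat stages (2.1)–(2.3) logarithmically many times with a majority vote. The cluster then costs
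$$\widetilde O\big(KM+n\sqrt{KM}+\sqrt nM+n^{3/2}\sqrt{M/K}\big)=\widetilde O\big(n^{5/4}\sqrt M+\sqrt nM\big).$$
Finally, $\sum_j|\mathcal C_j|^{5/4}\le N^{5/4}$ and $\sum_j|\mathcal C_j|^{1/2}\le\sqrt{kN}$. ∎

## IV. LOWER BOUNDS

In each reduction below, every entry of $X$ is either fixed or a fixed multiple of one input bit. A query to $X$ therefore costs $O(1)$ queries to the input. We need two hard Boolean problems.

**Lemma 5.** (A hard DNF). For all large $n$ there is a family $\mathcal E$ of $n^2$ distinct nonempty subsets of $[n]$ such that deciding whether $x\in\{0,1\}^n$ vanishes on some member of $\mathcal E$ requires $n^{1-o(1)}$ queries.

*Proof.* See Appendix B. ∎

**Lemma 6.** (Overlapping counts). Let $N$ be large, $L=\lceil5\log N\rceil$ and $n=\lfloor N/(100L)\rfloor$. Let $A$ be an integer with $1\le A\le\sqrt N$. There are a matrix $u\in\{0,1\}^{n\times A}$, bijections $(a_j,b_j):[A^2]\to[A]\times[A]$ for $j\in[L]$, and integers $\tau_i\in[0,Ln+1]$ with the following property. For $y\in\{0,1\}^{L\times n\times A}$ put
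$$t_i(y)=\sum_{j=1}^L\sum_{s=1}^n u_{s,a_j(i)}\,y_{j,s,b_j(i)}.\tag{4}$$
Deciding whether $t_i(y)<\tau_i$ for some $i\in[A^2]$ requires $\Omega(An/L^5)$ queries.

*Proof.* See Appendix C. ∎

### A. Encoding degrees as distance sums

Divide the rows into groups. Declare each row *left* or *right*, and give it a *support* among the first $M-2\lceil\log N\rceil\ge0.9M$ coordinates. On these coordinates, a left row equals $1/4$ on its support, a right row equals $-1/4$ on its support, and all other entries are $0$. The remaining coordinates hold a binary name of the row, with digits $0$ and $1/4$, and a binary name of its group, with digits $0$ and $1$.

Call two rows *adjacent* if they belong to the same group, lie on opposite sides, and have intersecting supports. Distinct rows in one group are at distance $1/2$ if adjacent and $1/4$ otherwise. Rows in different groups are at distance $1$. With one centre in each group, the clusters are the groups, and
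$$\sum_{s\in\mathcal C}d(\mathbf x_i,\mathbf x_s)=\tfrac14\big(|\mathcal C|-1+\deg i\big)\qquad(i\in\mathcal C).\tag{5}$$

We add one special coordinate $*$ to the support of every right row. A *dummy* is a left row with support $\{*\}$. It is adjacent to every right row of its group.

### B. Dependence on the precision

We first prove the part of Theorem 1(b) that involves $\epsilon$. Let $n=\lfloor N/(4k)\rfloor$, and let $m$ be the largest even integer not exceeding $\min\{1/(100\epsilon),M/2\}$. Then $2\le m\le n$. Put $\nu=\lfloor n/m\rfloor$, and choose $m$ disjoint blocks of $h=\lfloor M/(2m)\rfloor$ coordinates.

Form $k$ groups of nearly equal size, so that each has between $4n$ and $8n$ rows. Each group contains:

- $\nu$ right rows supported on each block;
- $n$ left *candidates*, whose supports within the blocks are the input, each promised to meet exactly $m/2-1$ or $m/2+1$ blocks;
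- one fixed left *reference* row that meets exactly $m/2$ blocks;
- dummies in the remaining rows, of which there are at least $n$.

The reference has degree $\nu m/2$, and each candidate has degree $\nu m/2\pm\nu$. Every other row has degree at least $\nu m\ge\nu m/2+\nu$. By Eq. (5), a degree gap of $\nu$ gives a gap of at least $\nu/(32n)\ge1/(64m)>\epsilon$ in average distance.

An $\epsilon$-iteration thus returns the reference of a group exactly when none of its candidates meets $m/2-1$ blocks. The parity of these $k$ answers is a composition of parity on $k$ bits, OR on $n$ bits, the weight problem on $m$ bits, and OR on $h$ bits. By (F5) it requires
$$\Omega(k\sqrt n\,m\sqrt h)=\Omega\big(\sqrt{kN}\min\{M,\sqrt{M/\epsilon}\}\big)\tag{6}$$
queries.

### C. Dependence on the number of centres

Let $n_0=\lfloor\min\{M/2,\sqrt{k/2}\}\rfloor$. If $n_0$ is below a fixed constant, Eq. (6) already proves Theorem 1(b). Otherwise take the function of Lemma 5 on $n_0$ variables, and replace each variable by the OR of $\lfloor M/(2n_0)\rfloor$ bits.

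The resulting function $f$ again asks whether its input vanishes on a member of a family $\mathcal E$ of distinct nonempty sets. It has at most $M/2$ variables, and $|\mathcal E|\le k/2$. By (F5),
$$Q(f)=\Omega\big(\min\{M,\sqrt Mk^{1/4}\}/k^{o(1)}\big).\tag{7}$$

We now use a different encoding. Put $n=\lfloor N/(2k)\rfloor\ge100$. Form $k-|\mathcal E|$ groups, each with $n$ *candidates* and $n$ *padding* rows. Every candidate holds its own input $x$ to $f$. Fill the remaining rows with *term* rows, at least $n$ copies for each $e\in\mathcal E$. The coordinates are given in Table II, and unused coordinates are zero.

TABLE II. Rows of the reduction. Each code uses $\lceil\log N\rceil$ coordinates.

| row | data | group code | row code | flag |
|---|---|---|---|---|
| term $e$ | $-1/2$ on $e$, else $0$ | $0$ | $0$ | $0$ |
| candidate | $x/2$ | digits $\pm1/2$ | $0$ | $0$ |
| padding | all $1/2$ | digits $\pm1/2$ | digits $\pm3/8$ | $3/4$ for one row per group, else $0$ |

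The centres are the flagged rows and one copy of each term. The distances are as follows.

- Rows of different groups are at distance $1$, as are a term and a padding row.
- A candidate is at distance $1/2$ from term $e$ if $x$ vanishes on $e$, and at distance $1$ otherwise.
- Within a group, two padding rows are at distance $3/4$, as are the centre and a candidate.
- Within a group, a candidate is at distance between $3/8$ and $1/2$ from each unflagged padding row, and at most $1/2$ from each candidate.

The cluster of a group therefore consists of its $n$ padding rows and its $r\le n$ candidates with $f(x)=0$. Every cluster, including those of the terms, has at least $n\ge N/(4k)$ points.

Suppose $r\ge1$. A candidate in the cluster has distance sum at most $(n+r)/2$, while a padding row has sum at least $3(n-1)/4+3r/8$. The gap in average distance is at least $(n/8-3/4)/(2n)\ge1/32>\epsilon$.

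Hence the new centre is a candidate exactly when $r\ge1$. By (F5), the parity of these answers over the at least $k/2$ groups requires $\Omega(k\sqrt n\,Q(f))$ queries. Together with Eqs. (6) and (7), this proves Theorem 1(b). ∎

### D. The exact iteration

We may assume that $N$ is large. Apply Lemma 6 with
$$A=\Big\lfloor\min\Big\{\frac{\sqrt N}4,\frac M{4L}\Big\}\Big\rfloor,\qquad h=\Big\lfloor\frac M{4LA}\Big\rfloor,$$
and let each $y_{j,s,b}$ be the OR of $h$ input bits. By (F5), the composed problem requires
$$\widetilde\Omega(NA\sqrt h)=\widetilde\Omega\big(\min\{NM,N^{5/4}\sqrt M\}\big)$$
queries.

We use the encoding of Sec. IV A, with $k-1$ singleton groups and one main group of at least $N/2$ rows. Allocate one *mask* coordinate for each pair $(j,a)$ and a block of $h$ coordinates for each pair $(j,b)$. These take at most $M/2$ coordinates.

For each $(j,s)$, create two right rows. Their support contains mask $(j,a)$ when $u_{s,a}=0$. On block $(j,b)$ it is given by the $h$ bits whose OR is $y_{j,s,b}$.

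For each $i\in[A^2]$, create a left candidate supported on all the masks $(j,a_j(i))$ and blocks $(j,b_j(i))$. Its adjacency indicator with a row $(j,s)$ is
$$1-u_{s,a_j(i)}+u_{s,a_j(i)}\,y_{j,s,b_j(i)}.$$
These rows therefore contribute $2(c_i+t_i(y))$ to its degree, where $c_i\in[0,Ln]$ is known.

Let $Z=2Ln+1$. For each $r\ge0$ with $2^r\le2Z$, add a new coordinate and $2^r$ right rows supported on it. By choosing among these coordinates, we can raise the degree of a left row by any integer in $[0,2Z]$. Raise the degree of candidate $i$ by $2(Z-c_i-\tau_i)$, so that it equals
$$2Z+2\big(t_i(y)-\tau_i\big).$$
In the same way create a left reference row of degree $2Z-1$. Fill the group with dummies.

There are between $2Z$ and $14Ln\le0.14N$ right rows, and at most $N/16$ candidates. Hence there are more than $N/4>2Z$ dummies. All dummies and right rows thus have degree at least $2Z$.

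If $t_i(y)\ge\tau_i$ for all $i$, the reference is the unique medoid. Otherwise it is not a medoid. By Eq. (5), unequal average distances differ by at least $1/(4N)$. This proves Theorem 2(b). ∎

## V. CONCLUSION

We have determined the query complexity of a Chebyshev k-medoids iteration in two ranges, up to polylogarithmic factors and, in the approximate case, a factor $k^{o(1)}$. Both algorithms rest on one trade-off. Spending $\sqrt{KM}$ queries on a point reduces the typical cost of later distances to that point to $\sqrt{M/K}$. The lower bounds show that no other method does substantially better in these ranges.

The bounds are not known to match at intermediate precision, where $\epsilon\ge1/(4N)$ but $N/k<M\epsilon^{-3}+\epsilon^{-4}$, or for exact iterations with $kM>N^{3/2}$. It is also open whether the gate count can be brought down to the query count.

## Appendix A: Proofs of Lemmas 1–4

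*Proof of Lemma 1.* Apply random halving to $J_0=[2M]$. Suppose that the maximum of $a^r_l+v_l$ over $J_{h+1}$ is known for each pivot, with value $-\infty$ if $J_{h+1}$ is empty. Mark $l\in J_h$ if it beats one of these $K$ maxima. One query reveals $v_l$ and decides whether $l$ is marked. With high probability $\widetilde O(K)$ coordinates are marked, and (F1) finds them all with $\widetilde O(\sqrt{KM})$ queries. This gives the maxima over $J_h$. There are logarithmically many levels. ∎

*Proof of Lemma 2.* (a) By Eq. (2), the inequality $a_l+\bar v_l>D(\mathbf a)$ says that
$$D(\mathbf a)-a_l<D(\mathbf a^r)-a^r_l\quad\text{for all }r.$$
These $K+1$ numbers are independent and identically distributed, so the event has probability at most $1/(K+1)$. Now sum over $l$.

(b) Sort the coordinates by decreasing $a_l+\bar v_l$, which needs no queries. Use (F1) to maximize $a_l+v_l$ over the first $u$ coordinates. Let $D'$ be the largest of this maximum and the known values at $l_1,\dots,l_K$. Accept if $a_l+\bar v_l\le D'$ for all coordinates after the first $u$.

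If we accept, then $D'=D(\mathbf a)$ and $U\le u$. Conversely, suppose that $U\le u$, and let $l$ be the maximizer in Eq. (1). If $\bar v_l>v_l$, then $l$ is counted by $U$ and is among the first $u$ coordinates. If $\bar v_l=v_l$, then $D(\mathbf a^r)=a^r_l+v_l$ for some $r$, and uniqueness gives $l=l_r$. In both cases $D'=D(\mathbf a)$, and we accept. ∎

*Proof of Lemma 3.* Take $K=\lceil\sqrt k\rceil$ in (a) and $K=\lceil1/\epsilon\rceil$ in (b). If $K>M$, read $\mathbf y$. Otherwise draw $K$ independent uniform pivots from the known points and compute the sketch. With probability at least $9/10$, the mean of $U(\mathbf a,\mathbf y)$ over the known points is at most $u_0=\lceil20M/K\rceil$. Assume this event. Repetition with a majority or median removes its failure probability.

(a) By Lemma 2(b), the squared costs of the $k$ distances sum to $\widetilde O(kM/K)$. By (F4), the total cost is $\widetilde O(\sqrt{KM}+\sqrt{kM/K})=\widetilde O(\sqrt Mk^{1/4})$.

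(b) For a uniform known point $\mathbf a$, write $d(\mathbf a,\mathbf y)/2=\sum_uZ_u$, where $u=u_0,2u_0,4u_0,\dots$ stops at the first value that is at least $2M$. Here $Z_{u_0}$ is the part on the event $U\le u_0$, and each later $Z_u$ is the part on the event $u/2<U\le u$.

Evaluating $Z_u$ costs $\widetilde O(\sqrt u)$ queries, and Markov's inequality gives $\mathbb EZ_u\le2u_0/u$. By (F2), $\widetilde O(\sqrt{u_0/u}/\epsilon+\epsilon^{-1/2})$ evaluations at each level make the total error at most $\epsilon$. Since $u=O(M)$ and $u_0=O(\epsilon M)$, each level costs $\widetilde O(\sqrt{M/\epsilon})$ queries. So does the sketch. ∎

*Proof of Lemma 4.* Call a cluster *served* once it has received an index. Let $W$ be the sum of $p_i$ over the unserved clusters. By (F3), a search using $\widetilde O(\sqrt{N/r})$ tests finds an accepted index in an unserved cluster whenever $W\ge r$. It returns $i$ with probability $p_i/W$.

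For $r=2^{\lceil\log k\rceil},\dots,2,1,1/2$, run $Cr\log N$ such searches, where $C$ is a large constant. This uses $\widetilde O(\sqrt{kN})$ tests in total.

Fix a cluster containing an index with $p_i\ge1/2$. We claim that after phase $r$, either it is served or $W<r$. In the first phase this holds because $k$ successes serve every cluster. In a later phase we start with $W<2r$ unless the cluster is already served. As long as $W\ge r$, each search then serves it with probability at least $1/(4r)$. The claim therefore fails with probability at most $N^{-C/4}$ per phase. After the last phase the cluster must be served, since otherwise $W\ge1/2$. ∎

## Appendix B: Proof of Lemma 5

Put
$$w=\lceil3\log n\rceil,\quad j=\lceil\sqrt{\log n}\rceil,\quad \sigma=\Big\lfloor\frac{n^{1-3/j}}{6w^2}\Big\rfloor,\quad B=(w+1)^{(j+2)/2}.$$
Then $\sigma=n^{1-o(1)}$ and $B=n^{o(1)}$.

**(i) The family.** Choose $n^2$ independent uniform $w$-subsets of $[n]$. With high probability they have two properties:

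- every variable lies in at most $2wn$ sets;
- any $r\le\sigma$ of the sets cover at least $(w-j)r$ variables.

The first follows from the Chernoff bound. For the second, expose the $wr$ elements of $r$ given sets in turn. Each repeats an earlier element with conditional probability at most $2w\sigma/n$. The probability of at least $jr$ repeats is at most
$$\binom{wr}{jr}(2w\sigma/n)^{jr}\le(6w^2\sigma/n)^{jr}\le n^{-3r},$$
and there are at most $n^{2r}$ choices of the sets. Fix a family $\mathcal E$ with both properties. The case $r=2$ shows that its members are distinct.

**(ii) A stable closure.** For $S\subseteq[n]$ with $|S|\le\sigma/2$, let $\beta(S)$ be a minimizer of
$$\Phi_S(\beta)=\sum_{v\notin S}\max_{e\ni v}\beta_e-(w-j-1)\sum_e\beta_e+\frac12\sum_e\beta_e^2\tag{B1}$$
over the $\beta\in[0,1]^{\mathcal E}$ with at most $\sigma$ nonzero entries. An empty maximum is $0$. We claim:

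1. $\beta(S)$ has at most $|S|$ nonzero entries.
2. If $|S\cap e|\ge j+2$, then $\beta_e(S)=1$.
3. If $S$ and $S'$ differ in one element, then $\|\beta(S)-\beta(S')\|_2\le1$.

For claim 1, suppose that there are $r$ nonzero entries, and lower them all at unit rate. Their sets cover at least $(w-j)r-|S|$ variables outside $S$. Thus $\Phi_S$ changes at rate at most $|S|-(w-j)r+(w-j-1)r=|S|-r$. Minimality gives $r\le|S|$.

For claim 2, suppose that $\beta_e<1$. Raising $\beta_e$ is feasible by claim 1. It changes $\Phi_S$ at rate at most $(w-j-2)-(w-j-1)+\beta_e<0$, which contradicts minimality.

For claim 3, let $S'=S\cup\{v\}$, and write $\beta,\beta'$ for the two minimizers. By claim 1, the segment between them is feasible. Strong convexity on this segment gives
$$\Phi_S(\beta')-\Phi_S(\beta)\ge\tfrac12\|\beta-\beta'\|_2^2,\qquad\Phi_{S'}(\beta)-\Phi_{S'}(\beta')\ge\tfrac12\|\beta-\beta'\|_2^2.$$
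Add the two inequalities, and use the fact that $\Phi_S-\Phi_{S'}$ takes values in $[0,1]$.

**(iii) One query.** Consider an algorithm making $q\le\sigma/B^3$ queries. We use the phase oracle $O$, which multiplies by $(-1)^{x_v}$ when the index register holds $v$ and does nothing on one extra index. The state after $s$ queries is
$$\psi_s(x)=\sum_{|S|\le s}(-1)^{\sum_{v\in S}x_v}\,\psi_{s,S}.$$
Norms below are root mean squares over uniform $x$.

Let $\Lambda_e$ multiply the $S$ component by $1-\beta_e(S)$. Let $R_e$ substitute $x_v=0$ for all $v\in e$. If every component of $\varphi$ has $|S\cap e|\le j+2$, then $R_e$ merges at most $B^2$ components into each new one. By Cauchy–Schwarz,
$$\|R_e\varphi\|\le B\|\varphi\|.\tag{B2}$$

Define $\Delta_s^2=\mathbb E_e\|R_e(I-\Lambda_e)\psi_s\|^2$, with $e$ uniform in $\mathcal E$. Claim 1 gives $\Delta_0=0$, and input-independent unitaries leave this quantity unchanged. For a query,
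$$(I-\Lambda_e)O\psi_s=O(I-\Lambda_e)\psi_s+(O\Lambda_e-\Lambda_eO)\psi_s.$$
After $R_e$ is applied, the first term contributes $\Delta_s$, because $O$ is unitary for every $x$.

The commutator sends the component with set $S$ and index $v$ to the component with set $S\triangle\{v\}$ and index $v$, multiplied by $\beta_e(S\triangle\{v\})-\beta_e(S)$. By claim 2, its image satisfies the hypothesis of Eq. (B2). By claim 3 and orthogonality, the squared norms of these images sum over $e$ to at most $1$. Since $|\mathcal E|=n^2$,
$$\Delta_{s+1}\le\Delta_s+B/n.\tag{B3}$$

**(iv) The final state.** Let $\psi=\psi_q$, and let $\psi^e$ be the sum of its components with $S\cap e=\emptyset$ and $\beta_e(S)=0$. For each $S$, at most $q(2wn+1)$ sets $e$ violate one of these conditions. Thus $\mathbb E_e\|\psi-\psi^e\|^2\le3wq/n$.

We have $R_e\Lambda_e\psi^e=\psi^e$, and Eq. (B2) applies to $\Lambda_e(\psi-\psi^e)$. Together with Eq. (B3), this gives
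$$\big(\mathbb E_e\|R_e\psi-\psi\|^2\big)^{1/2}\le\frac{qB}n+(B+1)\sqrt{\frac{3wq}n}=o(1).$$
The average acceptance probability therefore changes by $o(1)$ when a random member of $\mathcal E$ is set to zero. Before this change, the correct answer is "no" with probability at least $1-n^22^{-w}\ge1-1/n$. After it, the correct answer is always "yes". So the algorithm cannot have bounded error, and more than $\sigma/B^3=n^{1-o(1)}$ queries are needed. ∎

## Appendix C: Proof of Lemma 6

Angles in this appendix are multiples of $2\pi/N$, and $|\theta|$ is the distance from $\theta$ to $2\pi\mathbb Z$. Put $\theta_0=1/(6L)$ and $g=\lceil A/L\rceil$. Call $\theta$ *large* if $|\theta|>\theta_0$ and *small* otherwise. We write $\imath^2=-1$.

**(i) The matrix and the bijections.** We choose them to have the following property.

(P) If $\theta=(\theta_i)_{i\in[A^2]}$ has at least $g$ large entries, then at least $gn/16$ variables of the linear form $\sum_i\theta_it_i(y)$ have a coefficient $\phi$ with $|\phi|\ge\theta_0/2$.

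Take $u$ uniformly at random, and fix a vector $\vartheta$ of $A$ angles with a large entry. Flipping the bit of $u$ that multiplies this entry shows that $|\sum_a\vartheta_au_{s,a}|\ge\theta_0/2$ with probability at least $1/2$, independently for each $s$. The probability that fewer than $n/4$ values of $s$ satisfy this is at most $\exp(-n/8)$. There are at most $N^A$ vectors $\vartheta$, so some $u$ works for all of them.

For a random bijection, the probability that $b_j$ takes at most $g/4$ values on a given set of $g$ indexes is at most
$$(4\mathrm eA/g)^{g/4}\,\big(g/(4A)\big)^g\le2^{-g}.$$
There are at most $N^g$ such sets, and $N^g2^{-gL}<1$. We can therefore choose the $L$ bijections so that, on every set of $g$ indexes, some $b_j$ takes more than $g/4$ values.

The coefficient of $y_{j,s,b}$ is $\sum_{i:\,b_j(i)=b}\theta_i\,u_{s,a_j(i)}$, and the values $a_j(i)$ in this sum are distinct. For some $j$, more than $g/4$ values of $b$ involve a large $\theta_i$. Each of them gives at least $n/4$ suitable values of $s$. This proves (P).

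**(ii) Two distributions that agree at small angles.** Identify $\mathbb Z_N$ with the integers in $(-N/2,N/2]$, and let $\mathbf 1_z$ be the unit mass at $z$. Define the signed measure
$$\omega=4^{-L}\sum_{r=-L}^L(-1)^r\binom{2L}{L+r}\mathbf 1_{1-r^2},\qquad\hat\omega(\theta)=\sum_z\omega(z)\mathrm e^{\imath\theta z}.$$
It has $\|\omega\|_1=1$ and $\omega(1)\ge1/(2\sqrt L)$. It annihilates polynomials in $z$ of degree below $L$, because the alternating binomial sum annihilates polynomials in $r$ of degree below $2L$. For small $\theta$, Taylor's theorem at $z=1$ gives
$$|\hat\omega(\theta)|\le(\theta_0L^2)^L/L!\le2^{-L}\le N^{-5}.$$

Remove from $\omega$ all its Fourier components at small angles. This changes it by at most $N^{-4}$ in $\ell_1$ norm and leaves a real measure of total mass zero. Let $\mu_1$ and $\mu_0$ be its normalized positive and negative parts. Then:

- $\hat\mu_0(\theta)=\hat\mu_1(\theta)$ for every small $\theta$;
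- $\mu_0$ has mass $O(N^{-4})$ outside $[1-L^2,0]$;
- $\mu_1(1)=\Omega(L^{-1/2})$.

**(iii) Averaging over thresholds.** For $\tau\in\mathbb Z_N^{A^2}$, let $f_\tau(y)=1$ if $t_i(y)<\tau_i$ for some $i$, and $f_\tau(y)=0$ otherwise. Suppose that every $f_\tau$ can be computed with error $1/N$ using $q\le cAn/L^4$ queries, where $c>0$ is a small constant. The acceptance probability $P_\tau(y)$ is then a polynomial of degree at most $2q$ in $y$ [14].

For $\xi\in\{0,1\}^{A^2}$ define
$$G(\xi)=\mathbb E\,P_{t(y)+z}(y)\in[0,1],$$
where $y$ is uniform, the $z_i\sim\mu_{\xi_i}$ are independent, and the addition is in $\mathbb Z_N$.

Since $0\le t_i\le N/100$, no wrap-around occurs in coordinate $i$ when $z_i\in[1-L^2,1]$. The correct answer is therefore $0$ when all $z_i$ lie in $[1-L^2,0]$, and it is $1$ when some $z_i=1$. Consequently,
$$G(0)=O(1/N),\qquad G(\xi)=\Omega(L^{-1/2})\ \text{ for every }\xi\text{ of weight }1.\tag{C1}$$

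**(iv) The function $G$ has low approximate degree.** Expand $P_\tau(y)=\sum_\theta\widetilde P_\theta(y)\mathrm e^{\imath\theta\cdot\tau}$. Each $\widetilde P_\theta$ has degree at most $2q$ and modulus at most $1$. Then
$$G(\xi)=\sum_\theta\gamma_\theta\prod_i\hat\mu_{\xi_i}(\theta_i),\qquad\gamma_\theta=\mathbb E_y\big[\widetilde P_\theta(y)\,\mathrm e^{\imath\theta\cdot t(y)}\big].\tag{C2}$$
By (ii), a term in which $\theta$ has fewer than $g$ large entries depends on fewer than $g$ bits of $\xi$.

For any other term, expand $\widetilde P_\theta$ in parities of $y$. There are at most $N^{4q}$ parities of at most $2q$ variables, and each coefficient has modulus at most $1$. The expectation of a parity times $\mathrm e^{\imath\theta\cdot t(y)}$ factors over the variables. By (P), at least $gn/16-2q$ of the factors have modulus at most $\cos(\theta_0/4)\le\exp(-\theta_0^2/32)$. All such terms of Eq. (C2) together contribute at most
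$$N^{A^2+4q}\exp\Big[-\frac{\theta_0^2}{32}\Big(\frac{gn}{16}-2q\Big)\Big]\le\frac1N.$$
The last inequality holds for small $c$ and large $N$. Indeed, $\theta_0^2gn=\Omega(An/L^3)$, whereas $q\log N=O(cAn/L^3)$ and $A^2\log N=o(An/L^3)$.

Taking real parts, we find that $G$ is uniformly within $1/N$ of a real polynomial of degree at most $g-1<A/L$.

**(v) The contradiction.** Consider a polynomial on $\{0,1\}^m$ with values in $[-1,2]$. If its value at every point of weight $1$ exceeds its value at $0$ by at least $\eta$, then its degree is $\Omega(\sqrt{\eta m})$ [22]. By Eq. (C1), the polynomial from (iv) must have degree $\Omega(AL^{-1/4})$. For large $N$, this contradicts the bound $A/L$.

Hence some $f_\tau$ requires $\Omega(An/L^4)$ queries at error $1/N$, and therefore $\Omega(An/L^5)$ queries at error $1/3$. Clipping each $\tau_i$ to $[0,Ln+1]$ does not change $f_\tau$. ∎

---

[1] Y.-M. Li, H.-L. Liu, S.-J. Pan, S.-J. Qin, F. Gao, D.-X. Sun, and Q.-Y. Wen, Phys. Rev. A **107**, 022421 (2023).

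[2] E. Aïmeur, G. Brassard, and S. Gambs, Machine Learning **90**, 261 (2013).

[3] G. Brassard, F. Dupuis, S. Gambs, and A. Tapp, arXiv:1106.4267 (2011).

[4] C. Dürr and P. Høyer, arXiv:quant-ph/9607014 (1996).

[5] Y. Xue, X. Chen, T. Li, and S. H.-C. Jiang, arXiv:2306.02826 (2023).

[6] A. Cornelissen, J. F. Doriguello, A. Luongo, and E. Tang, arXiv:2308.09701.

[7] A. M. Childs, S. Kimmel, and R. Kothari, "The quantum query complexity of read-many formulas," in *Proceedings of ESA* (2012).

[8] M. Bun, R. Kothari, and J. Thaler, Quantum **5**, 543 (2021).

[9] M. L. Micó, J. Oncina, and E. Vidal, Pattern Recognit. Lett. **15**, 9 (1994).

[10] K. L. Clarkson, J. ACM **42**, 488 (1995).

[11] A. Belovs and A. Rosmanis, Comput. Complexity **23**, 323 (2014).

[12] A. Belovs, arXiv:2604.05133 (2026).

[13] M. Alekhnovich, E. Ben-Sasson, A. A. Razborov, and A. Wigderson, SIAM J. Comput. **34**, 67 (2004).

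[14] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, J. ACM **48**, 778 (2001).

[15] R. Špalek, arXiv:0803.4516 (2008).

[16] A. A. Sherstov, Combinatorica **33**, 73 (2013).

[17] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Contemp. Math. **305**, 53 (2002).

[18] T. J. Yoder, G. H. Low, and I. L. Chuang, Phys. Rev. Lett. **113**, 210501 (2014).

[19] A. Ambainis, Theory Comput. Syst. **47**, 786 (2010).

[20] P. Høyer, T. Lee, and R. Špalek, in *Proceedings of STOC* (2007); T. Lee, R. Mittal, B. W. Reichardt, R. Špalek, and M. Szegedy, in *Proceedings of FOCS* (2011); S. Kimmel, in *Proceedings of ICALP* (2012).

[21] A. Nayak and F. Wu, in *Proceedings of STOC* (1999).

[22] N. Nisan and M. Szegedy, Comput. Complexity **4**, 301 (1994).
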